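# A Short Proof of the Membership Inference Bound for Gaussian Summary Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishing the mean of a cohort can reveal who belongs to it. Berrang, Ryan and Wooldridge bounded the error of every membership test against such a release, assuming independent Gaussian features, equal variances in pool and population, and equal priors. Their proof computes joint covariance matrices and applies the divergence formula for multivariate Gaussians.

We give a self-contained proof of the same bound, with the same constants, for every pool size $n\ge2$. Each hypothesis supplies a pair of independent vectors, so both densities can be written down directly, and the quadratic terms in their log-ratio cancel on average. No matrix calculation is needed. The remaining step is Pinsker's inequality, whose known Cauchy–Schwarz proof we include. In the same model, a second short argument avoids divergences and Pinsker's inequality altogether. Its bound is always positive, and is strictly stronger than the original for $n\ge6$.

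## 1 Introduction

A study that reports only averages still discloses something about its participants. An adversary who holds a person's record can compare it with the published mean and test whether that person took part [6, 10]. A lower bound on the error of all such tests tells a data holder how much protection averaging provides.

Berrang, Ryan and Wooldridge [2, Theorem 4.1] proved such a bound in a Gaussian model where a disease may shift the cohort's mean. The bound is the short formula in Theorem 4.1 below. Its proof, however, passes through two covariance matrices, their determinants, an inverse, a trace and a quadratic form.

In this work, we show that these calculations are unnecessary. A member is independent of the sum of the *other* members, and a non-member is independent of the sum of *all* members. These two facts determine the likelihood ratio, and its expected logarithm can be read off from the definition of variance.

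**Contributions.** All results assume the Gaussian, equal-variance, equal-prior model of Section 3.

- We give a **matrix-free proof of the full theorem**, for all $n\ge2$, any number of features and any shifts (Appendix A.1). It invokes no result from information theory without proving it.
- We give a **divergence-free proof of a second bound**, by reducing membership inference to a test between two Gaussians of equal variance (Appendix A.2). For $n\ge6$, this bound strictly strengthens the first. It is asymptotically exact for large pools when the quantities in the bound converge (Proposition 4.3).

**Takeaway.** The original bound follows from one cancellation and one use of Cauchy–Schwarz. For pools of at least six people, it also follows from the error of the nearest-mean rule.

**Paper outline.** Sections 2 and 3 fix notation and the model. Section 4 states the results, and Section 5 compares them with the existing proofs and bound. Section 6 discusses earlier work, and Section 7 concludes. Complete proofs are in Appendix A.

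## 2 Background

Let $P$ and $Q$ be the laws of an observation under hypotheses $H_1$ and $H_0$. A *test* is a measurable function $f$ with values in $[0,1]$, giving the probability of answering $H_1$. With equal priors, its error is

$$\operatorname{err}(f)=\tfrac12\big(\mathbb E_Q f+\mathbb E_P(1-f)\big).$$

The *minimum error* is the infimum over all tests. We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\log$ for the natural logarithm.

## 3 Threat Model

**Setting.** We use the model of [2]. A pool consists of $n\ge2$ independent records with $m\ge1$ independent features. Feature $j$ of a pool member has law $\mathcal N(\mu_j+\delta_j,\sigma_j^2)$, where $\sigma_j>0$. The adversary knows the parameters and observes a target $v$ and the pool mean $\hat\mu$.

- Under $H_0$, the target is independent of the pool and has independent features $v_j\sim\mathcal N(\mu_j,\sigma_j^2)$.
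- Under $H_1$, the target is one of the pool members.

**Standard units.** Replace each feature value $x_j$ by $(x_j-\mu_j-\delta_j)/\sigma_j$, and set $d_j=\delta_j/\sigma_j$. This map is invertible and commutes with averaging, so it preserves the minimum error. Members now have law $\mathcal N(0,I_m)$, and a non-member has law $\mathcal N(-d,I_m)$. Observing $\hat\mu$ is equivalent to observing the pool sum $s=n\hat\mu$. All proofs use these units.

## 4 Theoretical Analysis

We begin with the theorem of [2], unchanged.

**Theorem 4.1 (Berrang, Ryan and Wooldridge).** *In the model of Section 3, for all $n\ge2$ and $m\ge1$,*

$$\text{min error}\ \ge\ \frac12\left(1-\sqrt{\frac m4\log\frac n{n-1}+\frac14\sum_j\frac{\delta_j^2}{\sigma_j^2}}\right).$$

For $n=1$ the logarithm is infinite and there is nothing to prove. Our proof appears in Appendix A.1.

The second argument gives a bound of a different shape.

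**Theorem 4.2 (Nearest-Mean Bound).** *In the model of Section 3, let $\rho=1/\sqrt n$ and*

$$K=\frac{m/n+(1-\rho/2)\sum_j\delta_j^2/\sigma_j^2}{1-\rho}.$$

*For all $n\ge2$ and $m\ge1$,*

$$\text{min error}\ \ge\ \Phi\big(-\sqrt K/2\big).$$

*For $n\ge6$, this bound is strictly larger than that of Theorem 4.1.*

**Proposition 4.3 (Tightness).** *In the same model, suppose that $n\to\infty$ and $m/n+\sum_j\delta_j^2/\sigma_j^2\to\kappa<\infty$. Then both the minimum error and the bound of Theorem 4.2 tend to $\Phi(-\sqrt\kappa/2)$.*

### 4.1 Special Cases

**No shift.** When all $\delta_j$ vanish, Theorem 4.2 reads

$$\text{min error}\ \ge\ \Phi\left(-\frac12\sqrt{\frac m{n-\sqrt n}}\right).$$

**Correlated features.** Suppose that pool and population are Gaussian with a common positive definite covariance $\Sigma$. The map $x\mapsto\Sigma^{-1/2}(x-\mu-\delta)$ leads to the same standard units. All three results therefore hold with $\delta^{\mathsf T}\Sigma^{-1}\delta$ in place of $\sum_j\delta_j^2/\sigma_j^2$.

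### 4.2 Interpretation

The proof of Theorem 4.1 explains its two terms. Under membership, knowing the target leaves $n-1$ unknown summands in the pool sum. Under non-membership, it leaves $n$. The statistical term comes from the ratio of the two normalizing constants, and the signal term comes from moving the target's mean by $d$.

The proof of Theorem 4.2 removes this difference in variance by giving the adversary an extra Gaussian vector. The two hypotheses then differ only in their means, and the best test chooses the nearer mean.

## 5 Evaluation

**Comparing the proofs.** Table 1 lists the ingredients of the two earlier routes to Theorem 4.1 that we know, together with ours. The second route is obtained by combining results of [3] and [11], as explained in Section 6.

*Table 1: Ingredients of each proof.*

| Proof | Bounding the test | Gaussian calculation | Pool sizes |
|---|---|---|---|
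| Original [2] | Total variation identity and Pinsker's inequality, both cited | Joint covariances, multivariate divergence formula, determinants, inverse, trace, additivity over features | $n\ge2$ |
| From [3, 11] | Variational formula for divergence and Hoeffding's lemma | Chain rule, Gaussian mutual information, divergence of a Gaussian shift | $n\ge2$ |
| Appendix A.1 | Pinsker's inequality, proved by Cauchy–Schwarz | A sum of $k$ standard vectors has mean square $km$ | $n\ge2$ |
| Appendix A.2 | Nearest-mean rule and Jensen's inequality | Second moments of one coupling | $n\ge6$ |

**Comparing the bounds.** Table 2 evaluates both formulas without a shift, at pool sizes and feature counts used in [2].

*Table 2: Lower bounds on the error for $\delta=0$, rounded to three decimals.*

| $n$ | $m$ | Theorem 4.1 | Theorem 4.2 |
|---|---|---|---|
| 65 | 10 | 0.402 | 0.417 |
| 65 | 100 | 0.189 | 0.254 |
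| 124 | 466 | 0.014 | 0.155 |
| 65 | 466 | negative | 0.076 |

## 6 Related Work

**Membership inference on means.** Homer et al. [6] introduced the attack, and Sankararaman et al. [10] showed that its power is governed by $m/n$. Leemann et al. [7] analyze the Gaussian likelihood ratio given the target, which is also the viewpoint behind our factorization of the densities. Azize and Basu [1] determine the asymptotically optimal advantage for a fixed target. Proposition 4.3 is a counterpart of these asymptotic results for the model of [2]. We include it to calibrate the finite-sample bound.

**Divergence bounds.** Pinsker's inequality combined with the multivariate Gaussian formula is recorded by Devroye et al. [5, Proposition 2.1], and the proof in [2] is an instance of that combination. Bu et al. [3] compute the mutual information $\frac m2\log\frac n{n-1}$ between a Gaussian sample and the sample mean. Wu et al. [11] bound generalization error under distribution shift by this kind of information plus a divergence for the shift. Their Corollary 2, applied to a loss in $[0,1]$, yields Theorem 4.1 once both quantities are evaluated. Thus neither the value of the divergence nor its split into two terms is new here. Our simplification lies in how the value is obtained.

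The last step of Appendix A.1 is the proof of Pinsker's inequality through the integral identity in Nishiyama and Sason [8, Corollary 1 and Proposition 1], who also trace the identity's earlier history.

**Coupling bounds.** Giving a tester side information is a standard lower-bound device. So is bounding the distance between two noisy variables by coupling their noiseless parts; see Polyanskiy and Wu [9]. Corenflos and Särkkä [4] couple Gaussians of unequal covariance through a common dominating covariance. We have not found the particular coupling of Appendix A.2, or its bound, in earlier work.

## 7 Conclusion

The membership inference bound of [2] has a short, self-contained proof for all $n\ge2$, based on the independence built into the two hypotheses. For $n\ge6$, an elementary coupling proves more without using any divergence.

**Limitations and future work.** The proof covering every pool size still passes through Pinsker's inequality. The coupling does not replace it for the smallest pools. For example, at $n=2$, $m=1$ and $\delta=0$, Theorem 4.2 gives about $0.257$, whereas Theorem 4.1 gives about $0.292$. We do not know an equally short divergence-free proof covering $2\le n\le5$. Both arguments rely on Gaussian records with the same covariance in pool and population.

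## A Proofs

### A.1 Proof of Theorem 4.1

**The two densities.** A sum of $k$ members has density $g_k(x)=(2\pi k)^{-m/2}e^{-\|x\|^2/(2k)}$ and mean square $km$. Under $H_1$, the vectors $v$ and $s-v$ are independent. Under $H_0$, the vectors $v$ and $s$ are independent. The densities of $(v,s)$ under $H_1$ and $H_0$ are therefore

$$p=g_1(v)\,g_{n-1}(s-v),\qquad q=g_1(v+d)\,g_n(s).$$

**The cancellation.** Taking logarithms,

$$2\log\frac pq=m\log\frac n{n-1}+\|d\|^2+2\langle d,v\rangle+\frac{\|s\|^2}{n}-\frac{\|s-v\|^2}{n-1}.$$

Under $H_1$, the last three terms have means $0$, $m$ and $-m$. Hence

$$2\int p\log\frac pq=m\log\frac n{n-1}+\|d\|^2.\tag{1}$$

**The error of a test.** This step is Pinsker's inequality, proved as in [8]. Fix a test $f$ and put $a=1-2\operatorname{err}(f)=\int(f-\frac12)(p-q)$. For $t\in[0,1]$, the mixture $r_t=q+t(p-q)$ is a positive probability density. Since $|f-\frac12|\le\frac12$, Cauchy–Schwarz gives

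$$4a^2\le\int\frac{(p-q)^2}{r_t}.$$

Multiply by $2(1-t)$ and integrate over $t\in[0,1]$. The integrand is nonnegative, so we may integrate in $t$ first. Using $(1-t)(p-q)=p-r_t$ and $\partial_t r_t=p-q$, we obtain

$$4a^2\le2\int\!\!\int_0^1\Big(\frac p{r_t}-1\Big)\,\partial_t r_t\,dt=2\int\Big(p\log\frac pq-p+q\Big)=2\int p\log\frac pq.$$

Substituting (1) and $\operatorname{err}(f)=\frac12(1-a)$ proves the theorem. ∎

### A.2 Proof of Theorem 4.2

This argument does not use Appendix A.1.

**The coupling.** Rescale the pool sum to $y=s/\sqrt n$, which is standard normal under both hypotheses. Under $H_1$, the pairs $(v_j,y_j)$ are independent centered Gaussian pairs with unit variances and covariance $\rho$.

Choose $b,\tau>0$ with $b^2=\rho/(2-\rho)$ and $\tau^2=1-b^2$. Let $y,w,z$ be independent standard normal vectors, and set

$$v^{(0)}=-d+bw+\tau z,\qquad v^{(1)}=\rho y+(1-\rho)bw+\tau z.$$

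Then $(v^{(0)},y)$ has the law of $(v,y)$ under $H_0$. Also, $(v^{(1)},y)$ has its law under $H_1$, because each $v^{(1)}_j$ has covariance $\rho$ with $y_j$ and variance

$$\rho^2+(1-\rho)^2b^2+1-b^2=1+\rho^2-\rho(2-\rho)b^2=1.$$

**The nearest-mean rule.** Given $(y,w)$, both targets are Gaussian with covariance $\tau^2I_m$, and their means differ by

$$\Delta=d+\rho(y-bw).$$

The error of a test between two densities is minimized pointwise by choosing the larger density. Here that means choosing the nearer mean, which has error $\Phi(-\|\Delta\|/(2\tau))$. Every test $f(v,y)$ thus has at least this conditional error.

The function $u\mapsto\Phi(-\sqrt u/2)$ is convex on $[0,\infty)$, since its derivative $-e^{-u/8}/(4\sqrt{2\pi u})$ is increasing. Moreover,

$$\frac{\mathbb E\|\Delta\|^2}{\tau^2}=\frac{\|d\|^2+m\rho^2(1+b^2)}{1-b^2}=K.$$

Averaging over $(y,w)$ and applying Jensen's inequality gives $\operatorname{err}(f)\ge\Phi(-\sqrt K/2)$.

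**Comparison for $n\ge6$.** Let $c=(1-\rho)(1+\rho^2/2)$. This decreases in $\rho$, and $\rho<0.41$, so $c>0.639>2/\pi$. We also have

$$\log\frac n{n-1}\ge\rho^2\Big(1+\frac{\rho^2}2\Big),\qquad\Big(1-\frac\rho2\Big)\Big(1+\frac{\rho^2}2\Big)\le1.$$

Consequently,

$$K\le\frac1c\Big(m\log\frac n{n-1}+\|d\|^2\Big)<\frac\pi2\Big(m\log\frac n{n-1}+\|d\|^2\Big).$$

The standard normal density is at most $1/\sqrt{2\pi}$, so

$$\Phi\big(-\sqrt K/2\big)\ge\frac12\left(1-\sqrt{\frac K{2\pi}}\right)>\frac12\left(1-\sqrt{\frac m4\log\frac n{n-1}+\frac{\|d\|^2}4}\right).\qquad∎$$

### A.3 Proof of Proposition 4.3

Since $K\to\kappa$, Theorem 4.2 gives the required lower limit.

For the upper limit, condition on $y$ alone in the coupling above. The target has law $\mathcal N(-d,I_m)$ under $H_0$ and law $\mathcal N(\rho y,(1-\rho^2)I_m)$ under $H_1$. Choosing the nearer of these two means has error at most $\Phi(-\|d+\rho y\|/2)$ under either hypothesis.

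The variable $\|d+\rho y\|^2$ has mean $\|d\|^2+m/n\to\kappa$ and variance $4\|d\|^2/n+2m/n^2\to0$. It therefore converges to $\kappa$ in probability. As $\Phi$ is bounded and continuous, the average of this error bound tends to $\Phi(-\sqrt\kappa/2)$. ∎
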